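# Observability Robustness under Sensor Failures: the Exponent for Bounded Eigenvalue Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xia and Liu proved that finding the fewest sensors whose removal makes a linear system unobservable is NP-hard, even with dedicated sensors. For $n$ states, $C=I_n$ and geometric multiplicities at most a constant $k$, their algorithm takes $O(n^{k+2})$ operations. We prove, for every fixed $k\ge3$ and $2\le\rho\le k$, that an $O(n^\rho)$ algorithm for this case would solve MAX-SAT with $\nu$ variables and up to $2^{\sqrt\nu}$ clauses of any length in time $O(2^{(\rho/k+\varepsilon)\nu})$, for every $\varepsilon>0$. Given the eigenbases, $O(n^k\log n)$ operations suffice. Hence, if exhaustive search has the optimal exponent for this MAX-SAT problem, the optimal exponent for sensor removal is exactly $k$. Under the same hypothesis, finding a hyperplane through the most of $r$ points in $\mathbb Q^d$ has exponent exactly $d$, for every fixed $d\ge2$. We also show that the state blocking problem is NP-hard with one sensor and simple eigenvalues, while its structured version is polynomial for bounded matching deficiency.

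**Index Terms:** Observability robustness, secure estimation, fine-grained complexity, exact fitting.

## I. Introduction

A state estimator can withstand attacks on $s$ sensors exactly when the plant stays observable after any $2s$ sensors are deleted [2], [3]. To certify a sensor configuration, one therefore needs the least number of deletions that destroys observability. Zhang, Xia and Liu [1] call its computation the *minimal sensor removal observability problem (minSRO)*.

Their main theorem states that the minSRO is NP-hard even when $C=I_n$. Hardness for general $C$ was obtained independently by Mao et al. [4]. A recent theorem of Hair and Sahai on linear codes [5, Theorem 1.6] implies that, with $r$ sensors, even approximation within $r^{1-\varepsilon}$ is NP-hard. All these reductions need an eigenvalue of unbounded geometric multiplicity. For multiplicities at most a constant $k$, the algorithm of [1] takes $O(nr^{k+1}+rn^3)$ operations, and NP-hardness does not tell how much of this cost is necessary.

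For one eigenvalue, the minSRO is the *exact fitting* problem in dimension $d=k-1$: find a hyperplane through the most of $r$ points. It is solvable in $O(r^d)$ operations [6]. Erickson [7] gives a matching lower bound for algorithms restricted to sidedness queries. For unrestricted algorithms, his reduction from $k$-SUM cannot give an exponent above $\lceil k/2\rceil$. The exponent $d$ is usually conjectured instead, in the form of the affine degeneracy conjecture (see [8]). The planar problem is studied in the recent paper [9], and we claim no priority for a lower bound in the plane.

Reductions to neighbouring problems use large families of parallel hyperplanes [10], or points on a few parallel lines that are themselves excluded as solutions [11]. They do not transfer to the minSRO, where no hyperplane can be excluded: one eigenvector would be invisible to a whole family of sensors. Removing such solutions in every dimension, with no loss in the exponent, is the main difficulty here.

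The contributions are the following.

1. For every fixed $k\ge3$, we reduce MAX-SAT with unbounded clause length to the minSRO with $C=I_n$, with an arbitrarily small loss in the exponent (Theorem 1). The reduction also covers systems with fewer states than sensors.
2. Standard geometric enumeration uses $O(nr^{k-1}\log r+rn^2)$ operations, given the eigenbases (Theorem 2). Under Hypothesis 1 below, Theorem 1 shows that its exponent is optimal in those cases.
3. We answer the question in [1] of whether the two state blocking problems become polynomial under constant bounds. The numerical one does not unless P = NP, and the structured one does (Theorems 3 and 4).

The reduction builds on known ideas. Packing variables by the Chinese remainder theorem appears in Chen's work [12]. Following Behrend [13], Solymosi and Stojaković [14] put grid points on spheres and project them generically to limit the number of collinear points. A sphere does not suffice for flats of higher dimension. Our new ingredient, Lemma 4, uses polynomial vectors with a prescribed Gram matrix instead.

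Sections II and III give the problems and the preliminaries. Section IV contains the reduction and Section V the algorithm. Section VI treats state blocking, and Section VII concludes.

**Notations:** $\mathbf 1$ is the all-ones vector and $e_i$ the $i$th unit vector. $G_J$ and $G_{[J]}$ consist of the rows and the columns of $G$ indexed by $J$. For $v\in\mathbb Z[t]^w$, the coefficient of $t^a$ is $v_a\in\mathbb Z^w$. The symbol $\tilde O$ hides polylogarithmic factors.

## II. Problem Formulations

Consider an observable system
$$\dot x=Ax,\qquad y=Cx,\qquad A\in\mathbb R^{n\times n},\ C\in\mathbb R^{r\times n},$$
and let $V=\{1,\dots,r\}$. We keep the problem numbers of [1].

**Problem 1.** Find the least size $r_{\min}$ of a set $S\subseteq V$ for which $(A,C_{V\setminus S})$ is unobservable.

To *block* a state is to set its column of $C$ to zero.

**Problem 3.** Find the fewest states whose blocking makes $(A,C)$ unobservable.

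**Problem 4.** For zero-nonzero patterns $(\bar A,\bar C)$, find the fewest states whose blocking makes the pair structurally unobservable.

An instance of Problem 1 is *integral* if $A$ is diagonalizable, its eigenbases are supplied, and the eigenvalues and all entries of $A$, $C$ and the eigenbases are integers of $O(\log(n+r))$ bits. A time bound on integral instances is required to hold for each fixed constant in this bit length. Running times refer to the word RAM.

## III. Preliminaries

For a matrix $G$ with $k$ columns, let $\omega(G)$ be the largest number of rows that together have rank at most $k-1$. Equivalently, it is the largest number of zero entries of $Gz$ over $z\ne0$. Let $X_1,\dots,X_p$ be eigenbases for the distinct eigenvalues of $A$. The PBH test takes the following form.

**Lemma 1** (see [1, Lemma 2]). *$(A,C)$ is observable if and only if every $CX_i$ has full column rank. Hence $r_{\min}=r-\max_i\omega(CX_i)$.*

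Write grank for generic rank, which equals the size of a maximum matching of the pattern. The *matching deficiency* of $\bar A$ is $n-\operatorname{grank}\bar A$.

**Lemma 2** [15]. *$(\bar A,\bar C)$ is structurally observable if and only if every state has a path to an output in the system digraph and $\operatorname{grank}[\bar A^\top,\bar C^\top]=n$.*

In this paper, MAX-SAT asks for the largest number of simultaneously satisfiable clauses in a CNF formula with $\nu$ variables and at most $2^{\sqrt\nu}$ clauses of arbitrary length. Let $\sigma^*\le1$ be the infimum of all $\sigma$ for which it can be solved in time $O(2^{\sigma\nu})$.

**Hypothesis 1.** $\sigma^*=1$.

**Remark 1.** ETH, SETH and the 3SUM hypothesis were refuted in 2026 (see the account in [16]), and we use none of them. Exhaustive search has also been beaten for MAX-SAT with any fixed clause length [17], [18]; for length three, [16] obtains $O(2^{0.9601\nu})$. To our knowledge, no saving independent of the clause length is known. Hypothesis 1 is stronger than P ≠ NP. Theorem 1 does not assume it, and gives a bound in terms of $\sigma^*$ whatever its value.

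## IV. Computational Complexity of Problem 1

**Theorem 1.** *Fix $k\ge3$, and consider Problem 1 on integral instances with all geometric multiplicities at most $k$.*

*(a) Let $2\le\rho\le k$. If the instances with $C=I_n$ can be solved in time $O(n^\rho)$, then $\rho\ge k\sigma^*$.*

*(b) Let $\alpha\in[0,1]$ be rational and $1+\alpha\le\rho\le k-1+\alpha$. If the instances with diagonal $A$ and $n\le kr^\alpha$ can be solved in time $O(r^\rho)$, then $\rho\ge(k-1+\alpha)\sigma^*$.*

The proof needs one definition and three lemmas.

**Definition 1.** A *constraint system* $\Phi$ has $K$ variables over $\{0,\dots,D-1\}$ and $M$ constraints. Each constraint is a truth table on a set of variables, called its *scope*. Put $N=D^K$, and let $\operatorname{opt}(\Phi)$ be the largest number of simultaneously satisfiable constraints. For $0<\gamma<1$, the system is *$\gamma$-narrow* if
$$K\ge1/\gamma,\qquad D\ge K^{1/\gamma},\qquad M\le N^\gamma,$$
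and every scope has at most $\gamma K$ variables.

The first lemma is Schuler's width reduction [19], in its form for MAX-SAT [20].

**Lemma 3.** *Let $\sigma>0$. If, for some $\gamma$, the optimum of every $\gamma$-narrow system can be computed in time $O(N^\sigma)$, then $\sigma^*\le\sigma$.*

**Proof:** Take a formula with $M\le2^{\sqrt\nu}$ clauses. We may assume that no clause contains a variable twice. Put $h=\lceil(\sqrt\nu+2)/\sigma\rceil$. While some clause has more than $h$ literals, branch in two ways:

- shorten the clause to its first $h$ literals;
- set those $h$ literals to false and simplify, keeping count of the satisfied clauses.

Neither branch overestimates the optimum, and each assignment keeps its value in at least one branch. So the optimum is the maximum over the leaves.

A path contains at most $M$ steps of the first kind. Thus at most $(M+1)^j$ leaves follow exactly $j$ steps of the second kind, and each has $\nu-jh$ variables.

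At a leaf, add $\lceil\nu^{3/4}\rceil$ unused variables and group the variables into blocks of $\lceil\gamma^{-1}\log_2\nu\rceil$ bits, padding the last block. For large $\nu$ the number of blocks is at most $\nu$ and is $\Omega(\nu^{3/4}/\log\nu)$, while each clause meets $O(\sqrt\nu)$ blocks. This gives a $\gamma$-narrow system whose tables take $2^{o(\nu)}$ time to write. Since $2^{\sigma h}\ge2(M+1)$, the total time is at most
$$2^{o(\nu)}\sum_{j\ge0}(M+1)^j2^{\sigma(\nu-jh)}\le2^{\sigma\nu+o(\nu)}.\qquad\blacksquare$$

The point of the next lemma is that its bound does not depend on the degrees of the polynomials.

**Lemma 4.** *Let $\mathcal U\subset\mathbb Z[t]^w$ be a finite set of vectors with coefficients in $\{0,\dots,Q-1\}^w$. Suppose that the bivariate polynomial $v(s)^\top v(t)$ is the same for all $v\in\mathcal U$. If the differences of members of $\mathcal U$ span a space of dimension at most $\ell$ over $\mathbb Q(t)$, then $|\mathcal U|\le Q^{\ell(\ell+1)/2}$.*

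**Proof:** By assumption, each inner product $v_a^\top v_b$ is constant on $\mathcal U$.

Let $F\subseteq\mathbb Q^w$ be spanned by the lowest nonzero coefficients of the nonzero differences. If some differences have independent lowest coefficients, they are independent over $\mathbb Q(t)$: divide each by its lowest power of $t$ and evaluate a suitable minor at $t=0$. Hence $\dim F\le\ell$.

We prove the following claim by induction on $\varphi$. Suppose the members of $\mathcal U'\subseteq\mathcal U$ share the coefficients $v_0,\dots,v_{a-1}$, and
$$F'=\{f\in F: f\perp v_0,\dots,v_{a-1}\}$$
has dimension at most $\varphi$. Then $|\mathcal U'|\le Q^{\varphi(\varphi+1)/2}$. The lemma is the case $a=0$.

Assume $|\mathcal U'|\ge2$. Increase $a$ to the first index at which the members do not all agree, which can only shrink $F'$. Take $v,v'\in\mathcal U'$ with $f=v_a-v'_a\ne0$. Then $f\in F$, and for $b<a$,
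$$f^\top v_b=v_a^\top v_b-(v'_a)^\top v'_b=0.$$
So $f\in F'$. In particular $\varphi\ge1$, which settles the case $\varphi=0$.

All values of $v_a$ therefore lie in one translate of $F'$. This translate projects injectively onto some $\dim F'$ coordinates, so there are at most $Q^\varphi$ values.

Fix one value $v_a$, and form $f$ with any other value $v'_a$. Since $\|v_a\|=\|v'_a\|$,
$$f^\top v_a=\tfrac12\|f\|^2\ne0.$$
Thus the part of $F'$ orthogonal to $v_a$ has dimension at most $\varphi-1$. By induction, at most $Q^{\varphi(\varphi-1)/2}$ members of $\mathcal U'$ have this value. Multiplying by $Q^\varphi$ proves the claim. $\blacksquare$

**Lemma 5.** *Fix $k\ge3$, $d=k-1$ and a rational $\theta\in(0,1)$. For every sufficiently small $\gamma$, a $\gamma$-narrow system $\Phi$ determines an integer $T$ and a list of at most $N^\theta$ integer $r\times k$ matrices $G$, where $r=\lceil N^{1/d+\theta}\rceil$, such that*
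$$\max_G\omega(G)=T+\operatorname{opt}(\Phi).$$
*The number $T$ and the length of the list depend on $\Phi$ only through $D$ and $K$. Each $G$ has entries of $O(\log r)$ bits and is computable in time $\tilde O(r)$, given access to the tables. It has rank $k$, pairwise independent rows, and no zero entry.*

**Proof:** An assignment will be stored in a polynomial matrix $X$ with $d$ columns. The rows will be vectors $(c,v)$, and the subspace $\{(c,Xc)\}$ will contain one row for each satisfied constraint. Further rows will make such subspaces richer than all others of dimension $d$. There are six steps.

*Step 1) Parameters.* Define the constants
$$\eta=\theta/5,\qquad \mu=\lceil d^2/\eta\rceil,\qquad m=\lceil\mu/\eta\rceil,\qquad w=\lceil3d^2m/\eta\rceil.$$
We take $\gamma$ small in terms of these. Put $\beta=D^{1/(mw)}$, so that $\beta\ge K^2\ge\gamma^{-2}$. By the prime number theorem, there are distinct primes $\pi_1,\dots,\pi_K$ in $(\beta,2\beta]$, one for each variable.

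Split the variables into groups $\mathcal I_1,\dots,\mathcal I_d$ of size at most $\lceil K/d\rceil$, and set
$$B=\lfloor2\beta\rfloor^{\lceil K/d\rceil},\qquad L=\lceil B^\eta\rceil,\qquad Q=d(\mu+1)LB.$$
The primes of any one group have product at most $B$. From $2\le D^\gamma$ and $1\le\gamma K$ we get
$$N^{1/d}\le B^{mw}\le N^{(1+\gamma mw)(1+\gamma d)/d}\le N^{(1+\eta)/d}.\tag{1}$$
Let $\Pi_l$ be the product of the primes in the scope of constraint $l$. Then
$$M\Pi_l\le N^\gamma B^{\gamma d}\le B^{\gamma d(mw+1)}\le L.\tag{2}$$
Since $B\ge\gamma^{-2}$, we may also assume
$$Q\le B^{1+2\eta}\le B^2,\qquad w\le B,\qquad L+d+1\le B.\tag{3}$$

For $v\in\mathbb Z[t]^w$, define $\operatorname{dec}_j(v)$ as follows. Reduce the $mw$ entries of $v_0,\dots,v_{m-1}$ modulo $\pi_j$, read them as the digits of an integer in base $\pi_j$, and reduce that integer modulo $D$. The result depends only on $v\bmod\pi_j$. It takes all $D$ values, because $\pi_j^{mw}>D$.

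*Step 2) Multipliers.* We use two kinds of vectors $c=(c^1,\dots,c^d)\in\mathbb Z[t]^d$, where the superscripts index components.

A *free multiplier* has $c^1=1$, and each other component is monic of degree $\mu$ with lower coefficients in $\{0,\dots,L-1\}$. Their number is $T=L^{\mu(d-1)}$.

Each constraint $l\in\{1,\dots,M\}$ has one *test multiplier*. Choose $a_i\in[0,\Pi_l)$ so that, for every $j$ in its scope, $a_i\equiv1\pmod{\pi_j}$ if $j\in\mathcal I_i$, and $a_i\equiv0\pmod{\pi_j}$ otherwise. The multiplier is
$$c=(a_1+\Pi_lt,\ a_2+l\Pi_lt,\ a_3,\dots,a_d).$$
For every $X=[x^1,\dots,x^d]\in\mathbb Z[t]^{w\times d}$, it satisfies
$$Xc\equiv x^i\pmod{\pi_j}\qquad\text{for all }j\in\mathcal I_i\text{ in the scope of }l.\tag{4}$$

By (2), all multipliers have degree at most $\mu$ and coefficients in $[0,L]$. No two are proportional over $\mathbb Q(t)$. Indeed, the free ones all have $c^1=1$, and as $t\to\infty$ the ratio $c^2/c^1$ tends to $l$ for test multiplier $l$ and to infinity for a free one.

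*Step 3) Rows.* Let $\Gamma(s,t)$ range over the $d\times d$ polynomial matrices of degree less than $m$ in each variable, with integer coefficients in $[0,wB^2)$. By (1) and (3), their number is at most
$$B^{3d^2m^2}\le B^{\eta mw}\le N^\theta.$$
Each $\Gamma$ will give one matrix of the list.

For a multiplier $c$, let $\mathcal U_c$ consist of all $v\in\mathbb Z[t]^w$ of degree less than $m+\mu$, with coefficients in $\{0,\dots,Q-1\}^w$, such that
$$v(s)^\top v(t)=c(s)^\top\Gamma(s,t)\,c(t).\tag{5}$$
If $c$ is the test multiplier of constraint $l$, we also require the values $\operatorname{dec}_j(v)$, for $j$ in its scope, to satisfy that constraint.

Since $T+M\le B^{\mu d}\le B^{\eta mw}$, the number of candidate pairs $(c,v)$ is
$$(T+M)Q^{w(m+\mu)}\le B^{(1+5\eta)mw}\le N^{(1+7\eta)/d}\le r-k.$$
So all sets $\mathcal U_c$ can be listed in time $\tilde O(r)$.

Form a matrix $H$ over $\mathbb Z[t]$ with $d+w+k$ columns. It has a row $(c,v,0)$ for each multiplier $c$ and each $v\in\mathcal U_c$. Complete it to $r$ rows with the *padding rows* $(0,0,1,j,\dots,j^d)$, $j=1,2,\dots$. There are at least $k$ padding rows, and any $k$ of them are independent. Ranks of rows of $H$ are taken over $\mathbb Q(t)$.

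*Step 4) For some $\Gamma$, there are $T+\operatorname{opt}(\Phi)$ rows of rank at most $d$.* Let $\xi$ be an optimal assignment. The Chinese remainder theorem gives vectors $x^i\in\mathbb Z[t]^w$ of degree less than $m$, with coefficients in $[0,B)^w$, such that $\operatorname{dec}_j(x^i)=\xi_j$ for all $j\in\mathcal I_i$.

Take $X=[x^1,\dots,x^d]$ and $\Gamma=X(s)^\top X(t)$, which is one of the matrices of Step 3. For every multiplier $c$, the vector $v=Xc$ obeys the degree bound, the coefficient bound and (5). So $Xc\in\mathcal U_c$ for every free multiplier. By (4), the same holds for the test multiplier of each constraint satisfied by $\xi$. The rows $(c,Xc,0)$ have rank at most $d$.

*Step 5) For every $\Gamma$, a set $\mathcal Y$ of rows of rank at most $d$ has at most $T+\operatorname{opt}(\Phi)$ members.*

Suppose first that the multipliers occurring in $\mathcal Y$ do not span $\mathbb Q(t)^d$. They then satisfy a nontrivial equation $\sum_ib_ic^i=0$. If $b_i\ne0$ for some $i\ge2$, the other components determine $c^i$. Otherwise no free multiplier satisfies the equation. In either case at most $T/L^\mu$ free multipliers occur.

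Fix an occurring multiplier $c$. As $c\ne0$, a row $(c,v,0)$ lies outside the span of the differences $(0,v-v',0)$ of the rows of $\mathcal Y$ with this multiplier. These differences therefore have rank at most $d-1$. By (5) and Lemma 4, the number of such rows is at most $Q^{d(d-1)/2}\le B^{d(d-1)}$.

There are also at most $d$ padding rows in $\mathcal Y$. Using $M\le L$, (3) and $L^\mu\ge B^{d^2}$, we obtain
$$|\mathcal Y|\le B^{d(d-1)}\Big(\frac T{L^\mu}+M\Big)+d\le B^{d(d-1)}(1+L+d)\frac T{L^\mu}<T.$$

Suppose next that the occurring multipliers span $\mathbb Q(t)^d$. Then the span of $\mathcal Y$ is $\{(c,Xc,0):c\in\mathbb Q(t)^d\}$ for some $X=[x^1,\dots,x^d]\in\mathbb Q(t)^{w\times d}$. So $\mathcal Y$ has no padding row and at most one row per multiplier. We may assume $|\mathcal Y|\ge T$, and then at most $M$ free multipliers are absent.

Let $i\ge2$. Varying the constant term of $c^i$, we find $\lfloor L/2\rfloor T/L>M$ disjoint pairs $\{c,c+e_i\}$ of free multipliers. Both members of some pair occur, so
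$$x^i=X(c+e_i)-Xc\in\mathbb Z[t]^w.$$
Any occurring free multiplier now gives $x^1=Xc-\sum_{i\ge2}c^ix^i\in\mathbb Z[t]^w$.

Define an assignment by $\xi_j=\operatorname{dec}_j(x^i)$ for $j\in\mathcal I_i$. By (4), it satisfies every constraint whose test multiplier occurs in $\mathcal Y$. Hence $|\mathcal Y|\le T+\operatorname{opt}(\Phi)$.

*Step 6) Projection to $k$ integer columns.* Let $Z$ be a $(d+w+k)\times k$ matrix of indeterminates $z_0,z_1,\dots$. Every entry of $HZ$ is nonzero. A $k\times k$ minor of $HZ$ is nonzero exactly when the corresponding rows of $H$ are independent.

These entries and minors have degree less than $g=k(m+\mu)$ in $t$ and at most one in each $z_j$. Their coefficients are integers of absolute value at most $r^b$, for an integer constant $b$. The substitution $z_j=t^{g2^j}$ keeps their monomials distinct. By Cauchy's root bound, none of the resulting nonzero polynomials vanishes at $t=r^b+1$.

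Let $G$ be $HZ$ after both substitutions. The number of indeterminates is constant, so the entries of $G$ have $O(\log r)$ bits, and none is zero. Any $k$ rows are independent in $G$ exactly when they are independent in $H$. Steps 4 and 5 therefore give the formula for $\max_G\omega(G)$.

Finally, $H$ has rank at least $k$, and its rows are pairwise independent by Step 2. Every pair thus extends to $k$ independent rows. So $G$ has rank $k$ and pairwise independent rows. $\blacksquare$

**Proof of Theorem 1:** Put $d=k-1$, and take $\alpha=1$ in case (a). Fix a rational $\theta\in(0,1)$, and choose $\gamma\le\theta$ so small that Lemma 5 applies to $2\gamma$-narrow systems. Let $\Phi$ be $\gamma$-narrow.

Put $K'=\lceil dK/(d+\alpha)\rceil\ge K/2$ and $N'=D^{K'}$. Fixing $K-K'$ of the variables in all possible ways gives $p=D^{K-K'}$ systems. Each is $2\gamma$-narrow, and its tables can be read from those of $\Phi$. Apply Lemma 5 to each of them. The numbers $r$ and $T$ and the list length are common to all, and
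$$p\le (N')^{\alpha/d}\le r^\alpha,\qquad r\le2N^{1/(d+\alpha)+2\theta}.\tag{6}$$

For one position in the lists, let $G_1,\dots,G_p$ be the matrices at that position, and put $\omega^*=\max_j\omega(G_j)$. The largest $\omega^*$ over all positions is $T+\operatorname{opt}(\Phi)$. We compute each $\omega^*$ from one instance of Problem 1. Let $\Lambda=\operatorname{diag}(I_k,2I_k,\dots,pI_k)$.

*Case (b).* Take $A=\Lambda$ and $C=[G_1,\dots,G_p]$. This is an observable integral instance with $n=kp\le kr^\alpha$, and it is built in time $\tilde O(r^{1+\alpha})$. Lemma 1 gives $r_{\min}=r-\omega^*$.

*Case (a).* Repeat every row of $[G_1,\dots,G_p]$ exactly $k$ times, obtaining a matrix $\hat G$ with $q=kr$ rows. Define
$$P=I_q+\mathbf 1\mathbf 1^\top,\qquad R=P\operatorname{diag}(-1,\dots,-q)\big((q+1)I_q-\mathbf 1\mathbf 1^\top\big).$$
The last factor is $(q+1)P^{-1}$. Thus $R$ has distinct negative integer eigenvalues, and its eigenvectors are the columns of $P$, which have no zero entry. Take
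$$A=\begin{bmatrix}\Lambda&0\\ \hat G\Lambda-R\hat G&R\end{bmatrix},\qquad C=I_n,\qquad n=k(p+r)\le2kr.$$
The columns of $\begin{bmatrix}I&0\\ \hat G&P\end{bmatrix}$ form a basis of eigenvectors of $A$. The eigenvalues $1,\dots,p$ have multiplicity $k$, and the others are simple. The instance is integral. It is built in time $\tilde O(r^2)$, since each factor of $R$ acts on a vector in $O(r)$ operations.

With $C=I_n$, the number $r_{\min}$ is the smallest support size of an eigenvector. For eigenvalue $j$, the support sizes are $\|z\|_0+k\|G_jz\|_0$ with $z\in\mathbb C^k\setminus\{0\}$, where $\|\cdot\|_0$ counts nonzero entries. Their minimum over $j$ and $z$ lies between $k(r-\omega^*)+1$ and $k(r-\omega^*)+k$. The other eigenvectors have support size $kr$, which is no smaller. Hence
$$\lceil r_{\min}/k\rceil=r-\omega^*+1.$$

In both cases, the assumed algorithm finds $\omega^*$ in time $\tilde O(r^\rho)$, including the construction. By (6), we obtain $\operatorname{opt}(\Phi)$ in time
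$$\tilde O(N^\theta r^\rho)=O\big(N^{\rho/(d+\alpha)+3k\theta}\big).\tag{7}$$
Lemma 3 gives $\sigma^*\le\rho/(d+\alpha)+3k\theta$. Since $\theta$ is arbitrary, the theorem follows. $\blacksquare$

**Corollary 1.** *Assume Hypothesis 1, and fix $k\ge3$ and $\varepsilon>0$. On integral instances with multiplicities at most $k$ and $C=I_n$, Problem 1 cannot be solved in time $O(n^{k-\varepsilon})$. With general $C$ and $n\le kr^\alpha$, for a fixed rational $\alpha\in[0,1]$, it cannot be solved in time $O(r^{k-1+\alpha-\varepsilon})$.*

By duality, the same bounds hold for destroying controllability by removing actuators.

**Corollary 2.** *Assume Hypothesis 1, and fix $d\ge2$ and $\varepsilon>0$. Given $r$ distinct points of $\mathbb Q^d$ with $O(\log r)$-bit coordinates, the largest number on one affine hyperplane cannot be computed in time $O(r^{d-\varepsilon})$.*

**Proof:** In case (b) with $\alpha=0$, the matrix $C$ is a single matrix $G$ from Lemma 5. Divide each row by its first entry and drop that entry. This gives $r$ distinct points, and the largest number of them on a hyperplane is $\omega(G)$. $\blacksquare$

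**Remark 2.** Bound (7) holds for arbitrary constraints. Suppose that a lower bound in Corollary 1 or 2 fails, even for one $k$ or $d$. Then there are $\gamma,\delta>0$ such that, for all fixed $h$ and $K\ge h/\gamma$, a $K$-clique in an $h$-uniform hypergraph on $D$ vertices can be detected in time $O(D^{(1-\delta)K})$. The saving $\delta$ would not depend on $h$.

## V. Algorithm for Problem 1

As in [1], the eigenbases are assumed to be available. The following standard geometric enumeration (compare [6]) is included to show that the lower bounds are attained.

**Algorithm 1.** For each eigenbasis $X_i$, with $k_i$ columns, put $Y=CX_i$ and proceed as follows.

1. If $k_i=1$, record the set of zero rows of $Y$.
2. If $k_i\ge2$, go through all sets $J$ of $k_i-2$ independent rows. Compute a basis matrix $W$ of $\ker Y_J$, which has two columns. Sort the nonzero rows of $YW$ into classes of proportional rows. Record the zero rows together with a largest class.

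Return the complement of a largest recorded set.

**Theorem 2.** *Given the eigenbases, and for multiplicities at most a fixed $k\ge2$, Algorithm 1 solves Problem 1 with $O(nr^{k-1}\log r+rn^2)$ arithmetic operations and comparisons.*

**Proof:** Every recorded set of rows annihilates a nonzero vector, so it has rank less than $k_i$. The case $k_i=1$ is clear. For $k_i\ge2$, the matrix $Y$ has rank $k_i$, so a largest rank-deficient set has rank $k_i-1$. It contains some $J$ from Step 2, and its kernel is spanned by $Wz$ for some $z\ne0$. Its rows in $YW$ are therefore zero or lie in a single class. Hence a set of size $\omega(Y)$ is recorded, and Lemma 1 gives optimality.

Forming all $CX_i$ costs $O(rn^2)$. There are $O(nr^{k-2})$ pairs $(i,J)$. Each costs $O(r\log r)$, by sorting normalized rows on their real and imaginary parts. $\blacksquare$

On integral instances, all numbers that arise have $O(\log(n+r))$ bits. For $k\ge3$ the time is then $\tilde O(n^k)$ and $\tilde O(r^{k-1+\alpha})$ in the two cases of Corollary 1.

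## VI. Computational Perspective of Problems 3 and 4

For $C=I_n$, Problem 3 coincides with Problem 1. For general $C$, bounded multiplicities do not make it tractable.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, Problem 3 with rational data in binary is NP-hard to approximate within $n^{1-\varepsilon}$, even with one sensor and $n$ distinct eigenvalues.*

**Proof:** Take a Subset Sum instance with positive integers $a_1,\dots,a_q$ and target $0<b<\sum a_i$. Put $u=1+\sum a_i$, and choose $n\ge q+2$, polynomial in $q$, with $n^\varepsilon>q$. Define
$$x=\big(a_1,\dots,a_q,\ u,\dots,u,\ -b-(n-q-1)u\big)^\top\in\mathbb Z^n.$$
A nonempty set of entries sums to zero exactly when it consists of the last entry, all copies of $u$, and some of the $a_i$ with sum $b$.

The positive vectors $e_i+\mathbf 1$ form a basis, so $n-1$ of them complete $x$ to an invertible matrix $P$. Take $A=P\operatorname{diag}(1,\dots,n)P^{-1}$ and $C=\mathbf 1^\top$. By Lemma 1, blocking destroys observability exactly when the unblocked entries of some column of $P$ sum to zero. The optimum is therefore at most $q$ if the instance has a solution, and is $n$ otherwise. The ratio $n/q$ exceeds $n^{1-\varepsilon}$. $\blacksquare$

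**Theorem 4.** *Problem 4 is solvable in polynomial time when the matching deficiency $\kappa$ of $\bar A$ is bounded by a constant.*

**Proof:** The path condition of Lemma 2 fails exactly when all measured states of some sink strongly connected component of the state digraph are blocked. The cheapest such component is found directly.

For the rank condition, let $\operatorname{rk}^*$ and $\operatorname{cl}^*$ denote rank and closure in the dual of the column matroid of $\bar A$. Both can be computed by bipartite matching, because every set $U$ of states satisfies
$$|U|-\operatorname{grank}\bar A_{[U]}=\kappa-\operatorname{rk}^*(U^c).\tag{8}$$
We claim that the rank condition fails exactly when there are a set $J$ of sensors and a set $Y$ of states, with $|J|+|Y|<\kappa$, such that no sensor outside $J$ measures an unblocked state outside $\operatorname{cl}^*(Y)$.

Given such a pair, put $U=(\operatorname{cl}^*Y)^c$. Stack $\bar A$ on the blocked $\bar C$. By (8), the columns $U$ of this matrix have generic rank at most $|U|-\kappa+|Y|+|J|<|U|$.

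Conversely, suppose the rank condition fails. Hall's theorem gives a set $U$ of columns that meets fewer than $|U|$ rows. Let $J$ be the sensor rows that it meets. Then $\operatorname{grank}\bar A_{[U]}+|J|<|U|$, so (8) gives $\operatorname{rk}^*(U^c)+|J|<\kappa$. Take for $Y$ a basis of $U^c$ in the dual matroid. This proves the claim.

For $\kappa=0$ there is no pair. Otherwise, enumerate the $O((n+r)^{\kappa-1})$ pairs $(J,Y)$. For each, block the states outside $\operatorname{cl}^*(Y)$ that are measured by a sensor outside $J$. Return the smallest set found for either condition. $\blacksquare$

## VII. Conclusions

For every fixed multiplicity bound $k\ge3$, the optimal time exponent of the minSRO on integral instances with $C=I_n$ lies between $k\sigma^*$ and $k$. It equals $k$ under Hypothesis 1. Under the corresponding constant bounds, numerical state blocking stays NP-hard, while structured state blocking is polynomial. The reduction relies on exact numerical dependencies among many sensors. It therefore leaves open the exponent of the structured minSRO, and that of testing whether every $k$ sensors suffice for observability.

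## References

[1] Y. Zhang, Y. Xia and K. Liu, "Observability robustness under sensor failures: a computational perspective," arXiv:1812.07745.

[2] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[3] M. Chong, M. Wakaiki and J. Hespanha, "Observability of linear systems under adversarial attacks," *Proc. American Control Conference*, 2015.

[4] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827.

[5] I. M. Hair and A. Sahai, "Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more," arXiv:2612.12869.

[6] L. Guibas, M. Overmars and J.-M. Robert, "The exact fitting problem in higher dimensions," *Comput. Geom.*, 1996.

[7] J. Erickson, "New lower bounds for convex hull problems in odd dimensions," *SIAM J. Comput.*, 1999.

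[8] A. Munteanu, S. Omlor and J. M. Phillips, "Hardness of high-dimensional linear classification," arXiv:2603.19061.

[9] "Fine-grained complexity of finding collinear points and arithmetic progressions," arXiv:2612.35694.

[10] P. Giannopoulos, C. Knauer, G. Rote and D. Werner, "The parameterized complexity of some geometric problems in unbounded dimension," arXiv:0906.3469.

[11] N. Fischer, "Beyond 3SUM-hardness for geometric problems," arXiv:2610.32162.

[12] L. Chen, "On the hardness of approximate and exact (bichromatic) maximum inner product," *Theory Comput.*, 2020.

[13] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[14] J. Solymosi and M. Stojaković, "Many collinear $k$-tuples with no $k+1$ collinear points," *Discrete Comput. Geom.*, 2013.

[15] J.-M. Dion, C. Commault and J. van der Woude, "Generic properties and control of linear structured systems: a survey," *Automatica*, 2003.

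[16] "Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations," arXiv:2612.27091.

[17] N. Fischer, "The hyperclique hypothesis is false," arXiv:2611.03880.

[18] J. Alman, B. Li, N. Pant, K. Pratt and R. Williams, "Finding hypercliques faster than brute force," arXiv:2611.05082.

[19] R. Schuler, "An algorithm for the satisfiability problem of formulas in conjunctive normal form," *J. Algorithms*, 2005.

[20] T. Sakai, K. Seto and S. Tamaki, "Solving sparse instances of Max SAT via width reduction and greedy restriction," *Theory Comput. Syst.*, 2015.
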